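# CONTROLLING THE CVaR OF A POPULATION OF MARKOV DECISION PROCESSES WITH FEW BROADCASTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A company serves $N$ users in parallel for $T$ rounds. The users are independent, known, finite Markov decision processes (MDPs), each with total cost in $[0,1]$. The company wants to control the conditional value-at-risk (CVaR) of the sum of their costs, but the joint state space is exponential in $N$. Call the excess of CVaR over the least achievable mean the *risk premium*.

For every fixed confidence level $\alpha$ and every fixed $\varepsilon>0$, we give a polynomial-time algorithm whose policy has premium at most $1+\varepsilon$ times the optimum over all centralized policies, plus $C\log 2T$. The constant $C$ depends only on $\alpha$ and $\varepsilon$. A corresponding guarantee, with error in both objective and constraint, holds for minimizing the mean subject to a CVaR bound. Each user acts only on its own state and at most $C$ broadcast symbols.

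The error is $O_\alpha(\varepsilon\sqrt N)+C\log 2T$. For every $c>0$, approximating the optimal CVaR within $N^{1/2-c}$ is NP-hard. Without broadcasts, an error of order $\sqrt N$ can be unavoidable.

## References Cited

1. M. Ghavamzadeh and Y. Chow. Selecting digital advertising recommendation policies in light of risk and expected return. US Patent 10,311,467 B2, 2019.
2. Y. Chow and M. Ghavamzadeh. Algorithms for CVaR optimization in MDPs. NeurIPS, 2014.
3. R. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. J. Banking and Finance 26, 2002.
4. N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. Math. Methods Oper. Res. 74, 2011.
5. A. Muni, V. Taboga, E. Derman, P.-L. Bacon, and E. Delage. Reward redistribution for CVaR MDPs using a Bellman operator on L-infinity. arXiv:2602.03778, 2026.
6. R. Howard and J. Matheson. Risk-sensitive Markov decision processes. Management Science 18, 1972.
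7. P. Yu, J. Y. Yu, and H. Xu. Central-limit approach to risk-aware Markov decision processes. arXiv:1512.00583, 2015.
8. D. Adelman and A. Mersereau. Relaxations of weakly coupled stochastic dynamic programs. Operations Research 56, 2008.
9. D. Brown and J. Zhang. Dynamic programs with shared resources and signals: dynamic fluid policies and asymptotic optimality. Operations Research 70, 2022.
10. C. Yan, W. Wang, and L. Ying. Achieving Õ(1/N) optimality gap in restless bandits through Gaussian approximation. 2025.
11. J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. STOC, 2013.
12. H. Fu, J. Li, and P. Xu. A PTAS for a class of stochastic dynamic programs. ICALP, 2018.
13. M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning 49, 2002.
14. R. Raz. A parallel repetition theorem. SIAM J. Computing 27, 1998.
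15. E. Haeusler. On the rate of convergence in the central limit theorem for martingales with discrete and continuous time. Annals of Probability 16, 1988.

## BACKGROUND

### 1. Technical Field

This paper concerns risk-constrained planning for many MDPs that run in parallel and whose costs are added.

### 2. Background and Relevant Art

Ghavamzadeh and Chow [1, 2] select an advertising policy by minimizing expected cost subject to a CVaR bound. The motivating example in [1] is a company's weekly revenue, while the advertising experiment concerns the clicks of one visitor.

These are different risks. Suppose each user offers a choice between a sure cost $1-\alpha/2$ and a cost that is $1$ with probability $1-\alpha$ and $0$ otherwise. Per-user CVaR prefers the sure cost. For the CVaR of the total, that choice loses $\alpha N/2-O_\alpha(\sqrt N)$.

The population can be treated as one large MDP. Policy gradient [1, 2] is then a local method, and dynamic programming on an augmented state [4, 5] needs exponentially many states. Exponential utility [6] factors across independent users, but CVaR does not: the price worth paying to remove variance depends on how the total has fared so far. The normal approximation in [7] concerns the long-run total of a single MDP.

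Weakly coupled MDPs are usually treated by fluid linear programs [8], which can be indexed by the history of an exogenous signal [9]. Their typical error is of order $\sqrt N$, which is the order of the entire risk premium. Gaussian corrections improve this error for the expected reward of restless bandits with identical arms [10].

The closest approximation schemes replace adaptive policies by decision trees of bounded size [11, 12]. They process one-shot items in sequence, whereas here every user has its own evolving state and all users move at once. I know of no earlier approximation scheme for this problem.

## BRIEF SUMMARY

Theorem 1 gives the approximation scheme. Theorem 2 shows that every centralized policy can be imitated with a bounded number of broadcasts, simultaneously for all increasing convex 1-Lipschitz losses. Theorem 3 gives the lower bounds.

The proof measures time by accumulated variance, as in the Dambis–Dubins–Schwarz theorem. Over windows of equal variance, the noise is nearly Gaussian under every policy. A centralized policy may react within a window. We imitate it by feeding it the noise of an *earlier* window. This shift costs only the noise of a few windows at the two ends, however many windows there are.

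To remove dependence on the joint state, we sample a tree of runs, as in [13], and condition on a short description of that tree. An entropy argument of the kind used in parallel repetition [14] then separates the users. What remains is a linear program with polynomially many variables.

## DETAILED DESCRIPTION

A *population* consists of $N$ MDPs with finite state and action sets and rounds $t=0,\dots,T-1$. User $i$ has a fixed initial state, transition probabilities $P_{i,t}(x'|x,a)$, and costs $c_{i,t}(x,a,x')\ge0$. These data are rational and listed explicitly. Each user's total cost is at most $1$ on every possible path, and unreachable states are discarded. Given the past and the current actions, the users move independently.

A *centralized policy* chooses all actions, possibly at random, from the entire joint past.

A *broadcast policy of size $C$* begins with a public random choice. A coordinator who sees the joint past then sends at most $C$ symbols from an alphabet of size at most $C$. Each user's action depends only on the round, its own state, private coins, and this public information.

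Under an *independent policy*, each user sees only its own history, private coins, and an initial public random choice.

Throughout, $Z$ is standard normal. Constants denoted $C$ are absolute unless a dependence is stated.

### CVaR Optimization Problem

Let $D$ be the total cost of all users, and fix a rational $\alpha\in(0,1)$. By [3],
$$\mathrm{CVaR}_\alpha(D)=\min_\nu\Big\{\nu+\frac{\mathbb E(D-\nu)^+}{1-\alpha}\Big\}.\tag{1}$$
The problem of [1], posed for the population, is
$$\min_\mu\ \mathbb E_\mu D\quad\text{subject to}\quad \mathrm{CVaR}_\alpha(D)\le\beta,\tag{2}$$
where $\mu$ ranges over centralized policies.

Let $V^*$ be the least possible mean and $\rho^*$ the least possible CVaR. The separate risk-neutral policies give variance at most $N/4$, so
$$0\le\rho^*-V^*\le \frac{\sqrt N}{4(1-\alpha)}.$$

### Calculating the Drift and the Clock

Let $V_{i,t},Q_{i,t}\in[0,1]$ be user $i$'s optimal risk-neutral value and action-value functions. For a transition $(x,a,x')$, put
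$$\Delta=Q_{i,t}(x,a)-V_{i,t}(x),\qquad m=c_{i,t}(x,a,x')+V_{i,t+1}(x')-Q_{i,t}(x,a),\qquad v=\mathbb E[m^2|x,a].$$
Then $\Delta\ge0$, $|m|\le1$, and $m$ has conditional mean zero.

Sum these over all users and rounds to obtain the *drift* $A=\sum\Delta$, the *noise* $M=\sum m$, and the *clock* $W=\sum v$. A subscript $<t$ restricts a sum to rounds before $t$. Telescoping gives
$$Y:=D-V^*=A+M,\qquad \mathbb EM^2=\mathbb EW.\tag{3}$$

**Proposition 1.** Suppose each user follows a policy depending only on its own history and private coins. Let $X$ be the sum of $\Delta$, or of $v$, over a fixed set of users and a fixed interval of rounds. For $0<\delta\le1$,
$$\mathbb E\exp\Big\{\tfrac{\delta}{12}\big(\pm(X-\mathbb EX)-\delta\,\mathbb EX\big)\Big\}\le1.\tag{4}$$

*Proof.* By independence, it suffices to treat one user. We use Khas'minskii's argument. Suppose the remaining sum always has conditional mean at most $b$, given the history and current action. Expanding over ordered tuples of rounds and conditioning from the last index backwards gives $\mathbb EX^r\le r!\,b^{r-1}\mathbb EX$.

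The remaining drift has conditional mean equal to the expected remaining cost minus $V_{i,t}$. This is at most $1$, so its conditional second moment is at most $2$. By telescoping, the remaining noise has conditional $L^2$ norm at most $1+\sqrt2$. The remaining clock therefore has conditional mean at most $6$.

Thus $b=6$ works in both cases. Summing the exponential series gives $\log\mathbb Ee^{sX}\le(s+12s^2)\mathbb EX$ for $|s|\le1/12$. Take $s=\pm\delta/12$. ∎

Within each round, reveal the users' transitions one at a time, in a fixed order. We call these *steps*. The noise is a martingale along steps. Each step's variance is known once the round's actions are chosen.

**Proposition 2.** Let $P$ be the law of the joint trajectory under a centralized policy, and suppose $dP'/dP\le e^L$. Let each user separately draw its actions from their $P'$-conditional law given its own past states and actions, with a fixed default on null histories. Let $Q$ be the resulting joint law under the true transitions. For $X$ and $\delta$ as in Proposition 1,
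$$|\mathbb E_{P'}X-\mathbb E_QX|\le\delta\,\mathbb E_QX+12L/\delta.\tag{5}$$
The same holds starting from any history, before or after a round's actions are chosen.

*Proof.* Let $P_i'$ and $Q_i$ be the laws of user $i$'s trajectory. They have the same action kernels. Hence $\mathrm{KL}(P_i'\|Q_i)$ is the sum over rounds of the expected divergence between two laws of the next state: its $P'$-law given the user's own history and action, and the true kernel.

By convexity, each term can only increase if we condition instead on the whole joint past before that step. The chain rule then gives
$$\sum_i\mathrm{KL}(P_i'\|Q_i)\le\mathrm{KL}(P'\|P)\le L.$$
Apply $\mathbb E_{P_i'}f\le\mathrm{KL}(P_i'\|Q_i)+\log\mathbb E_{Q_i}e^f$ to the exponent in (4) for user $i$, and sum over users. ∎

For analysis only, *pad* the martingale after the last round with independent fair signs, each advancing the clock by $1$. The symbols $M$ and $W$ continue to denote the totals without padding.

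**Proposition 3.** Let $\eta\ge2$. Suppose the padded clock always advances by an amount in $[\eta^2-1,\eta^2+1]$ between two stopping times. Let $S$ be the martingale increment between them. Given the past at the first time, $S/\eta$ is within $\kappa=C\eta^{-1/5}$ of $Z$ in both Kolmogorov distance and Wasserstein distance $\mathcal W_1$.

*Proof.* For martingale differences $\xi_l$ with total conditional variance $U$, the Heyde–Brown inequality in the form of [15] bounds the Kolmogorov distance between $\sum\xi_l$ and $Z$ by
$$C\Big(\sum\mathbb E\xi_l^4+\mathbb E(U-1)^2\Big)^{1/5}.$$
Here this is $O(\eta^{-2/5})$. Both laws have second moment at most $2$. Integrating the difference of their distribution functions, with Chebyshev's inequality outside $[-\eta^{1/5},\eta^{1/5}]$, gives the $\mathcal W_1$ bound. ∎

### Optimization Algorithm

Fix a scale $\sigma$ and an accuracy $\zeta\le1/4$ with $1/\zeta$ an integer. Put
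$$\eta=\zeta\sigma,\quad k=\zeta^{-4},\quad R=k^2,\quad K=R^{k+1},\quad B=K^2,\quad \delta=1/(8B^2).$$

**Assumption 1.** $\eta\ge K^{c_0}\log2T$, where $c_0$ is a sufficiently large absolute constant.

The algorithm will choose $\sigma$ so that this holds. It is not a restriction on the input.

*Window $j$* ends at the first step where the padded clock reaches $j\eta^2$. Let $S_j$ be its martingale increment. Divide the line into $R$ intervals of equal standard normal probability. Let $r(s)$ be the index of the interval containing $s$, and let $z_r$ be the median of interval $r$. Then $|z_r|\le R$ and $\mathbb E|Z-z_{r(Z)}|\le C/\sqrt R$.

A *plan* is a rooted tree of depth at most $k$ in which each internal node has $R$ ordered children. Write $|w|$ for the depth of node $w$. A plan carries the following labels:

- Each internal node $w$ has a time $t(w)\in\{1,\dots,T\}$. Times are nondecreasing along branches.
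- Each leaf $\ell$ has two numbers $a_\ell,b_\ell\in\{0,\eta,\dots,B\eta\}$.

There are at most $(T+K^5)^K$ plans.

On a given branch, the node *active* in round $t$ is the first node that is a leaf or has $t(w)>t$. A *local policy* chooses a user's action from its own history and the active node. Given local policies, let $Q_\ell$ be the law of the population when the branch is fixed in advance to end at $\ell$. The users are independent under $Q_\ell$.

A plan is *feasible* if some local policies satisfy, for every leaf $\ell$ and every internal node $w$ above it,
$$\mathbb E_{Q_\ell}W_{<t(w)}\ge(|w|+\tfrac32)\eta^2,\qquad \mathbb E_{Q_\ell}W\le|\ell|\eta^2+b_\ell^2,\qquad \mathbb E_{Q_\ell}A\le a_\ell.\tag{6}$$

Feasibility is a linear program. Its variables are the probabilities $q_i(w,t,x,a)$ that user $i$ occupies $(x,a)$ in round $t$ when $w$ is active. Its constraints are (6) and the usual flow equations along each branch. Normalizing a solution over actions gives local policies that use only the current state, round, and active node.

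To *run* a feasible plan, start at the root and use these local policies. When the time $t(w)$ of the current node arrives, the coordinator broadcasts $r(S_{|w|+1}/\eta)$, and everyone moves to that child. If window $|w|+1$ is unfinished, it broadcasts $1$. Several moves may occur before the same round. At most $k$ symbols are sent.

For a plan $p$ and a function $u$, define
$$J_p(u)=\mathbb E\Big[u\Big(a_\ell+\eta\sum_{j\le|\ell|}z_{r_j}\Big)+b_\ell\Big],$$
where independent uniform child indices $r_1,r_2,\dots$ select the leaf $\ell$.

**Algorithm 1**

> **Input:** the population, $\alpha$, $\varepsilon$, and $s=\beta-V^*\ge0$.
>
> **Initialization:** choose $\sigma_0,\sigma,\zeta$ as in Step 1 of the proof of Theorem 1.
>
> **for** each plan $p$: test its feasibility by linear programming.
>
> **for** each multiple $\nu$ of $\eta$ with $|\nu|\le\eta+\sigma_0/(\alpha(1-\alpha))$: over distributions $\pi$ on feasible plans, minimize $\sum_p\pi_pJ_p(y\mapsto y)$ subject to
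> $$\nu+\frac1{1-\alpha}\sum_p\pi_pJ_p\big((\cdot-\nu)^+\big)\le s+\frac{C_3\eta}{1-\alpha}.$$
>
> **return** the best $\pi$ found. The policy draws a plan from $\pi$ publicly and runs it.

Here $C_3$ is a sufficiently large absolute constant. The interval endpoints and the $z_r$ may be replaced by rational approximations with error $K^{-c_0}$ without affecting any estimate below.

### Accuracy of the Algorithm

**Theorem 1.** Fix $\alpha$ and $\varepsilon\in(0,1)$. There is $C=C(\alpha,\varepsilon)$ such that the following policies can be computed in time $(2T)^C$ times a fixed polynomial in the input size. Both are broadcast policies of size $C$.

(a) A policy with
$$\mathrm{CVaR}_\alpha(D)-V^*\le(1+\varepsilon)(\rho^*-V^*)+C\log2T.$$

(b) If (2) is feasible, a policy whose mean exceeds the optimum of (2), and whose CVaR exceeds $\beta$, by at most $\varepsilon(\beta-V^*)+C\log2T$ each.

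**Theorem 2.** With $C$ as above, for every centralized policy with total cost $D$ there is a broadcast policy of size $C$, with total cost $D'$, such that
$$\mathbb Eu(D')\le\mathbb Eu(D)+\varepsilon\big(\mathrm{CVaR}_\alpha(D)-V^*\big)+C\log2T$$
for every nondecreasing convex 1-Lipschitz function $u$.

The proofs need three further propositions.

**Proposition 4.** Under Assumption 1, running a feasible plan $p$ gives $\mathbb Eu(Y)\le J_p(u)+C\eta$ for every nondecreasing 1-Lipschitz $u$.

*Proof.* Draw all users' action and transition randomness in advance. This defines a run with law $Q_\ell$ for every leaf $\ell$. The actual run coincides with the run of the leaf that it reaches.

Let $G$ be the maximum of $(|X-\mathbb EX|-\delta\mathbb EX)^+$ over all quantities $X$ in (6) and all leaves. By (4), $\mathbb Ee^{\delta G/12}\le K^3$. Assumption 1 therefore gives $\|G\|_2\le\eta$, and the event $\mathcal G=\{G\le\eta/4\}$ has probability at least $1-B^{-2}$.

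The clock means in (6) are at most $2B^2\eta^2$, and the drift means are at most $B\eta$. Thus, on $\mathcal G$, every leaf's run satisfies
$$W_{<t(w)}\ge(|w|+1)\eta^2,\qquad W\le|\ell|\eta^2+b_\ell^2+\eta^2,\qquad A\le a_\ell+\eta.$$
In particular, every window finishes before its symbol is needed.

Let $\tilde\ell$ be the leaf selected by the indices $r(S_j/\eta)$ of the padded actual run. On $\mathcal G$, it is the leaf actually reached. The end of window $|\tilde\ell|$ is a stopping time at which $\tilde\ell$ is known.

Let $M'$ be the subsequent unpadded noise, stopped just before its clock would exceed $b_{\tilde\ell}^2+\eta^2$. Its conditional $L^2$ norm is at most $b_{\tilde\ell}+\eta$. On $\mathcal G$,
$$Y\le a_{\tilde\ell}+\sum_{j\le|\tilde\ell|}S_j+M'+\eta.$$

Both sides have $L^2$ norm at most $CB\eta$. For the left side, use $A\le(B+1)\eta+G$ and $\mathbb EM^2=\mathbb EW\le3B^2\eta^2+\mathbb EG$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes at most $C\eta$. Hence
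$$\mathbb Eu(Y)\le\mathbb E\Big[u\Big(a_{\tilde\ell}+\sum_{j\le|\tilde\ell|}S_j\Big)+b_{\tilde\ell}\Big]+C\eta.$$

By Proposition 3, replacing each $S_j$ by $\eta z_{r(S_j/\eta)}$ costs at most $Ck\eta(R^{-1/2}+R^2\kappa)$. The first $k$ indices are within $kR\kappa$ of independent uniform indices in total variation. The function being averaged has oscillation at most $(2B+2kR)\eta$. Assumption 1 makes both errors $O(\eta)$. ∎

**Proposition 5.** Under Assumption 1, let a centralized policy $\mu$ satisfy $\mathbb EA\le\sigma$ and $\mathbb EW\le\sigma^2$. There is a distribution $\pi$ on feasible plans such that
$$\sum_p\pi_pJ_p(u)\le\mathbb E_\mu u(Y)+C\eta$$
for every nondecreasing 1-Lipschitz $u$.

*Proof.* **Sampling a tree.** At the root, run $\mu$ through window $2$. In general, a node $w$ of depth $j$ carries a run through window $j+2$.

The node is a leaf if that window needs padding or if $j=k$. In the latter case, continue its run to the end. Otherwise, let $t(w)$ be one plus the round in which the window ends. Sample $R$ conditionally independent continuations through window $j+3$. Order these children by their increments $S_{j+3}$, breaking ties at random.

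Label each leaf from its own run:
$$a_\ell=\eta\big(\lceil A/\eta\rceil+1\big),\qquad b_\ell=\eta\Big(\Big\lceil\sqrt{(W-|\ell|\eta^2)^+}\big/\eta\Big\rceil+1\Big).$$
Let $\mathbf p$ denote the labelled tree, with the runs forgotten. Two facts will be used.

- Choosing children uniformly produces a run with exactly the law of $\mu$.
- The actions of round $t$ are drawn in the portion of the run belonging to the node active in round $t$.

**Its value.** Follow a uniformly chosen branch to a leaf $\ell$, and write
$$M=S_1+S_2+\sum_{j\le|\ell|}S_{j+2}+M''.$$
We have $\mathbb E|S_1+S_2|\le C\eta$.

If the leaf's last window needed padding, then $-M''$ is that padding. It contributes $O(\eta)$ in expectation.

Otherwise $W\ge k\eta^2$, an event of probability at most $\sigma^2/(k\eta^2)=\zeta^2$. The remaining noise has $L^2$ norm at most $\sigma$, so this case contributes at most $\sigma\zeta=\eta$. The same two cases give $\mathbb Eb_\ell\le C\eta$.

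At each internal node, couple the children's normalized increments to $R$ independent normals, using Proposition 3. The empirical law of those normals has expected $\mathcal W_1$ distance at most $C/\sqrt R$ from the normal law. Since sorting gives the optimal coupling on the line, the $r$th child's normalized increment differs from $z_r$ by at most $\kappa+C/\sqrt R$ on average. Summing over at most $k$ levels gives
$$\mathbb E\Big|a_\ell+\eta\sum_{j\le|\ell|}z_{r_j}-Y\Big|+\mathbb Eb_\ell\le C\eta.\tag{7}$$

**Its feasibility.** Call a value $p$ of $\mathbf p$ *good* if all leaf labels are at most $B\eta$ and
$$\Pr(\mathbf p=p)\ge\zeta^2(T+K^5)^{-K}.$$
Each leaf is selected with probability at least $1/K$. By Markov's inequality, some leaf label is too large with probability at most $2K/(\zeta B)+4K/(\zeta B)^2\le\zeta^2$. Counting plans then shows that $\mathbf p$ is good with probability at least $1-2\zeta^2$.

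Fix a good $p$. For each leaf $\ell$, let $P'_\ell$ be the law of its run given $\mathbf p=p$. Its density relative to the law of $\mu$ is at most $K/\Pr(\mathbf p=p)\le e^L$, where $L\le CK^2\log2T$.

Apply Proposition 2 to each $P'_\ell$. If two branches have the same active node in round $t$, their sampled runs agree through the actions of that round. The resulting action kernels therefore agree as well. Thus they define a single family of local policies.

Under $P'_\ell$, the construction guarantees
$$W_{<t(w)}\ge(|w|+2)\eta^2,\qquad W\le|\ell|\eta^2+b_\ell^2-\eta^2,\qquad A\le a_\ell-\eta.$$
Assumption 1 gives $12L/\delta\le\eta/8$. Since $\delta=1/(8B^2)$, inequality (5) converts these bounds into (6). So $p$ is feasible.

Finally, let $\pi$ be the law of $\mathbf p$ conditioned on being good. Normalize $u(0)=0$. Then $u(Y)\ge-|M|$, so discarding bad trees increases the expectation of $u(Y)$ by at most $\sigma\sqrt{2\zeta^2}$. By (7),
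$$\mathbb E[J_{\mathbf p}(u);\ \mathbf p\text{ good}]\le\mathbb Eu(Y)+C\eta.$$
The right side is at most $C\sigma$. Dividing by the probability of a good tree adds at most $C\sigma\zeta^2$. ∎

A bound on CVaR controls only the first moment of the noise. The next proposition supplies the second moment needed in Proposition 5.

**Proposition 6.** For $0<\varepsilon_1\le1/4$ there is an integer $C_1=C_1(\varepsilon_1)$ with the following property. Suppose $\sigma_0\ge C_1\log2T$ and a centralized policy $\mu$ has $\mathbb EA+\mathbb E|M|\le\sigma_0$. Then another centralized policy satisfies
$$\mathbb EA'\le C_1\sigma_0,\qquad \mathbb EW'\le(C_1\sigma_0)^2,\qquad \mathbb Eu(Y')\le\mathbb Eu(Y)+12\varepsilon_1\sigma_0$$
for every nondecreasing convex 1-Lipschitz $u$.

*Proof.* For $\theta\ge1$, let $\Phi_t$ be the least expected value of
$$\text{remaining drift}+\text{remaining clock}/\theta$$
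from the start of round $t$. Let $\Psi_t$ be the same minimum after that round's actions are fixed, including that round's terms. Both are sums of single-user values. Each summand of $\Phi_t$ lies in $[0,6/\theta]$, because a risk-neutral policy has zero drift.

Proposition 2 with $\delta=1/2$, applied to a conditioned law, gives the following implication.

> (∗) Suppose $\theta\ge192L$. If, with conditional probability at least $e^{-L}$, the remaining drift is at most $\theta/8$ and the remaining clock is at most $\theta^2/8$, then the corresponding value $\Phi_t$ or $\Psi_t$ is at most $\theta$.

By Doob's inequality, the absolute noise ever reaches $8\sigma_0$ with probability at most $1/8$. The clock stopped at that moment has mean at most $(8\sigma_0+1)^2$. Thus, with probability at least $1/2$, both $A\le4\sigma_0$ and $W\le8(8\sigma_0+1)^2$. By (∗),
$$\Phi_0\le\theta\quad\text{whenever }\theta\ge100\sigma_0.\tag{8}$$

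**Choosing a scale.** Let $\tau_\theta$ be the first round in which $\mu$'s actions give $\Psi_t>\theta$. Let $\tau'_\theta$ be the first round before whose start the absolute noise has reached $\theta/\varepsilon_1$. Each is $T$ if there is no such round. Put $E_\theta=\{\tau_\theta<\tau'_\theta\}$.

Write $M_l$ for the noise after step $l$, and define its discrete local time
$$\Lambda_l=|M_l|-\sum_{j\le l}\operatorname{sign}(M_{j-1})m_j.$$
It is nondecreasing, and its final unpadded value $\Lambda$ has mean $\mathbb E|M|$. We claim that, for some $c=c(\varepsilon_1)>0$ and all $\theta\ge100\sigma_0$,
$$\Pr(A+\Lambda\ge c\theta)\ge c\Pr(E_\theta).\tag{9}$$

Condition on the history and actions at $\tau_\theta$, on $E_\theta$. Run the padded martingale until its clock has advanced by $\theta^2/8$. Its starting absolute value is at most $\theta/\varepsilon_1$.

By Proposition 3, for $C_1$ large, its expected absolute value increases by at least $c_1\theta$, where
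$$c_1=8^{-1/2}\,\mathbb E(Z-\sqrt8/\varepsilon_1)^+.$$
This is also the expected increase in local time. That increase has $L^2$ norm at most $\theta$. By Paley–Zygmund, it is at least $c_1\theta/2$ with probability at least $c_1^2/4$.

On the other hand, $\Psi_{\tau_\theta}>\theta$. Apply (∗) with $e^{-L}=c_1^2/8$. Except with probability $c_1^2/8$, either the remaining drift exceeds $\theta/8$ or the stretch just considered uses no padding. This proves (9).

For $\theta_j=100\cdot2^j\sigma_0$, inequality (9) gives
$$\sum_{j\ge0}\theta_j\Pr(E_{\theta_j})\le2c^{-2}\,\mathbb E(A+\Lambda)\le2c^{-2}\sigma_0.$$
Hence some $j\le\lceil2/(c^2\varepsilon_1)\rceil$ has $\theta_j\Pr(E_{\theta_j})\le\varepsilon_1\sigma_0$. Fix $\theta=\theta_j$ and put $\tau=\min(\tau_\theta,\tau'_\theta)$. Doob's inequality now gives
$$\Pr(\tau<T)\le2\varepsilon_1\sigma_0/\theta.$$

**Switching policy.** Follow $\mu$ before round $\tau$. From round $\tau$ onward, discard $\mu$'s proposed actions and use the policy attaining $\Phi_\tau$.

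For $t\ge1$, on $\{\tau\ge t\}$ we have $\Psi_{t-1}\le\theta$. Given the history and actions of round $t-1$, the variable $\Phi_t$ is then a sum of independent terms in $[0,6/\theta]$, with mean at most $\theta$. Chernoff's bound gives conditional expectation
$$\mathbb E(\Phi_t-2\theta)^+\le(6/\theta)e^{-\theta^2/25}.$$
Summing over $t$, and using (8) and $\sigma_0\ge C_1\log2T$, yields
$$\mathbb E[\Phi_\tau;\ \tau<T]\le5\varepsilon_1\sigma_0.$$

After the switch, the expected drift plus absolute noise is at most $\Phi_\tau+\sqrt{\theta\Phi_\tau}\le2\Phi_\tau+\theta$. Therefore
$$\mathbb Eu(Y')\le\mathbb Eu(A_{<\tau}+M_{<\tau})+12\varepsilon_1\sigma_0\le\mathbb Eu(Y)+12\varepsilon_1\sigma_0.$$
The last inequality holds because $A_{<t}+M_{<t}$ is a submartingale. Taking $u(y)=y$ bounds $\mathbb EA'$.

The expected clock until the absolute noise reaches $\theta/\varepsilon_1$ is at most $(\theta/\varepsilon_1+1)^2$. Finishing a round that precedes $\tau$ adds at most $\theta^2$, since $\Psi_t\le\theta$ in that round. Consequently
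$$\mathbb EW'\le(\theta/\varepsilon_1+1)^2+\theta^2+5\varepsilon_1\sigma_0\theta.$$
Since $\theta/\sigma_0$ is bounded in terms of $\varepsilon_1$, the proposition follows. ∎

*Proof of Theorems 1 and 2.*

**Step 1 (Choice of scale).** Suppose a policy $\mu$ has $\mathrm{CVaR}_\alpha(Y)\le s$. Then $\mathbb EA=\mathbb EY\le s$.

The weight $1+\alpha(\mathbf 1\{M>0\}-\Pr(M>0))$ has mean one and lies in $[0,1/(1-\alpha)]$. By (1), integrating $M$ against this weight gives a lower bound on its CVaR. Thus
$$\alpha\,\mathbb E|M|/2\le\mathrm{CVaR}_\alpha(M)\le s,$$
and $\mathbb EA+\mathbb E|M|\le3s/\alpha$.

Take $\varepsilon_1$ to be the reciprocal of an integer and at most a sufficiently small absolute multiple of $\varepsilon\alpha(1-\alpha)$. With $C_1$ from Proposition 6, set
$$\zeta=\varepsilon_1/C_1,\qquad \sigma_0=\big\lceil\max\{3s/\alpha,\ C_2\log2T\}\big\rceil,\qquad \sigma=C_1\sigma_0.$$
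Choose $C_2=C_2(\alpha,\varepsilon)\ge C_1$ large enough for Assumption 1. Then $\eta=\varepsilon_1\sigma_0$.

**Step 2 (Imitation).** Propositions 6 and 5 give a distribution $\pi$ on feasible plans with
$$\sum_p\pi_pJ_p(u)\le\mathbb E_\mu u(Y)+C\eta\tag{10}$$
for all nondecreasing convex 1-Lipschitz $u$. Proposition 4, with $s$ equal to the premium of $\mu$, now proves Theorem 2.

**Step 3 (The constrained problem).** Let $\mu$ be feasible for (2), and put $s=\beta-V^*$. Since $\mathbb E|Y|\le\sigma_0$, an $\alpha$-quantile of $Y$ has absolute value at most $\sigma_0/(\alpha(1-\alpha))$. It minimizes the expression in (1), which is $1/(1-\alpha)$-Lipschitz in $\nu$.

By (10), one of Algorithm 1's programs is therefore feasible, with objective at most $\mathbb E_\mu Y+C\eta$. By Proposition 4, the returned policy has
$$\mathbb EY'\le\mathbb E_\mu Y+C\eta,\qquad \mathrm{CVaR}_\alpha(Y')\le s+\frac{C\eta}{1-\alpha}.$$
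The choices in Step 1 give Theorem 1(b).

**Step 4 (The least CVaR).** Run the algorithm with accuracy $\varepsilon/3$ for $s=1,(1+\varepsilon/3),(1+\varepsilon/3)^2,\dots$, until some program is feasible. This happens no later than the first $s\ge\rho^*-V^*$. The CVaR bound in Step 3 holds whenever a program is feasible. This proves Theorem 1(a).

**Step 5 (Running time).** There are at most $(T+K^5)^K$ plans. Each feasibility program has $O(KNT|\mathcal X||\mathcal A|)$ variables, where $\mathcal X$ and $\mathcal A$ are the largest single-user state and action sets. The number of values of $\nu$ depends only on $\alpha$ and $\varepsilon$, and Step 4 tries $O(\varepsilon^{-1}\log2N)$ values of $s$. ∎

**Remark 1.** The proof makes $C$ triply exponential in a power of $1/\varepsilon$. For error $\varepsilon\sqrt N+C\log2T$, Proposition 6 is unnecessary and $C=2^{\mathrm{poly}(1/\varepsilon)}$ suffices for fixed $\alpha$. Indeed, every policy has $\mathbb EW\le6N$. Also, either the risk-neutral policy solves (2) or every feasible policy has $\mathbb EA=O_\alpha(\sqrt N)$.

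**Remark 2.** Infinite-horizon costs with discount $\gamma$ and stage costs in $[0,1-\gamma]$ are covered by truncating at $T=\lceil\log(2N)/(1-\gamma)\rceil$. This changes the total by at most $1$.

### Max-Cut Problem

**Theorem 3.** Fix a rational $\alpha\in(0,1)$.

(a) For every $c>0$, approximating $\rho^*$ within $N^{1/2-c}$ is NP-hard, even with four states and two actions per user. The horizon is part of the input.

(b) There is $c'>0$ such that, for arbitrarily large $N$, some population with $T=3$ has $\mathrm{CVaR}_\alpha(D)\ge\rho^*+c'\sqrt N$ under every independent policy.

*Proof.* Constants in this proof may depend on $\alpha$. The construction uses the fact that an option to remove variance is worth more when more noise has already been observed.

**Step 1 (The value of an option).** Let $z$ be the $\alpha$-quantile of $Z$. Put
$$\Gamma(y,v)=\mathbb E(y+\sqrt vZ)^+,\qquad g=\partial_v\Gamma-\lambda\,\partial_y\Gamma,$$
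where the rational constant $\lambda>0$ is large enough that $g(-z,1)<0$. Define
$$h(s,\nu)=\mathbb E\big[g(\sqrt sZ-\nu,1-s)^+\big],\qquad h(s)=h(s,z).$$

The ratio of the normal density to the normal distribution function decreases from $\infty$ to $0$, with negative derivative. Hence $g(\cdot,v)$ is positive on a left half-line whose endpoint depends smoothly on $v$. It follows that $h$ is smooth and positive on $(0,1/2)$.

Since $g(-z,1)<0$, we also have $h(s)=o(s)$ as $s\downarrow0$. Such a function cannot be concave. Fix a rational $s_0\in(0,1/2)$ with $h''(s_0)>0$.

**Step 2 (The population).** Take a graph with $m$ edges and no isolated vertices. Put $q=4m$, $\omega=q^{-5}$, and $\epsilon=q^{-13}$. Let $H$ be a sufficiently large fixed power of $q$ times the denominator of $s_0$.

For now, a *coin* is a cost of $\pm1$ with equal probabilities. Give each edge four consecutive *slots*, with signs $\varsigma=+,-,-,+$. Each slot consists of an early round, a decision round, and a late round. The slots lie between round $0$ and a final round. There are three kinds of users.

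- Each vertex has $\omega H^2$ users, who each choose a bit in round $0$. In every slot of an edge $\{i,i'\}$, each user of its endpoints tosses one coin, either early or late. For sign $+$, users of $i$ toss early on bit $1$, and users of $i'$ toss early on bit $0$. For sign $-$, these rules are reversed.
- Each slot has $\epsilon H^2$ option users. Each has one coin in the final round, which it can cancel by paying $\lambda/H$ in that slot's decision round.
- Background users have one coin each. There are $s_0H^2$ of them in round $0$, and enough in the final round to bring the total number of coins, before cancellations, to $H^2$.

Thus $N\le H^2$. Each user needs to remember only one bit and its latest coin.

To meet the cost normalization, add $1$ for each coin, including cancelled coins, and divide all costs by $2q+\lambda+2$. We first work with the unnormalized total, denoted $Y$.

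Let $x_i$ be the fraction of vertex $i$'s users choosing bit $1$. For $e=\{i,i'\}$, put $d_e=x_i-x_{i'}$. If slot $j$ belongs to $e$, the number of coins observed before its decision is $s_jH^2$, where
$$s_j=s_0+\omega(2j-1+\varsigma_jd_e).$$

**Step 3 (Its optimal value).** Fix $x$. Let $u_j\in[0,1]$ be the fraction of options exercised in slot $j$, and put $U=\sum u_j$. Let $y_j$ be the sum of the coins before that decision, divided by $H$. Define $y$ likewise before the final round, and put $v_0=1-s_0-2\omega q$. For large $q$, we have $v_0-\epsilon q\ge1/8$.

A sum of $n$ fair signs is within an absolute constant of $\sqrt nZ$ in $\mathcal W_1$, by the $L^1$ Berry–Esseen theorem. Also, $\Gamma$ has bounded derivatives of orders one and two for $v\ge1/8$. Uniformly in $\nu$ and the policy,
$$\begin{aligned}
\mathbb E(Y/H-\nu)^+
&=\mathbb E\,\Gamma(y+\lambda\epsilon U-\nu,\ v_0-\epsilon U)+O(H^{-1})\\
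&=\Gamma(-\nu,1)-\epsilon\sum_j\mathbb E\big[u_j\,g(y_j-\nu,1-s_j)\big]+O(q^2\epsilon^2+H^{-1}).
\end{aligned}\tag{11}$$
The second line uses Taylor's theorem and then averages over the coins after each decision. Those coins are independent of $u_j$, and Gaussian averaging of $g$ adds to its variance argument.

The best choice in the sum is $u_j=\mathbf 1\{g>0\}$, which makes its $j$th term $h(s_j,\nu)+O(H^{-1})$.

The convex function $\nu+\Gamma(-\nu,1)/(1-\alpha)$ has a nondegenerate minimum at $z$. The functions $h(s_j,\cdot)$ are uniformly bounded and Lipschitz. So, after the choice of the $u_j$, setting $\nu=z$ changes the minimum in (1) by only $O(q^2\epsilon^2)$.

Over the four slots of an edge, $\sum\varsigma_j=\sum j\varsigma_j=0$. Expanding $h$ at $s_0$ therefore gives
$$\sum_jh(s_j)=\text{const}+2h''(s_0)\omega^2\sum_ed_e^2+O(q^4\omega^3).$$
For $H\ge q^{24}$, the least CVaR among policies beginning with $x$ is consequently
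$$H\Big[\text{const}-\frac{2h''(s_0)}{1-\alpha}\,\epsilon\omega^2\Big(\sum_ed_e^2+O(1/q)\Big)\Big],\tag{12}$$
where the constant does not depend on the graph except through $q$.

By (1), CVaR is concave under mixtures, so randomizing $x$ does not help. By convexity, the maximum of $\sum d_e^2$ over $[0,1]^{\text{vertices}}$ is attained at a vertex of the cube. It equals the size of a maximum cut.

**Step 4 (Hardness).** To decide whether a graph has a cut of size at least $b\le m$, first add disjoint edges, increasing $b$ and $m$ equally, until $b\ge2m/3$ and $m$ is large. Compare it with the graph consisting of $m-b$ triangles and $3b-2m$ single edges. That graph has $m$ edges and maximum cut exactly $b$.

By (12), after normalization, one unit of cut size changes $\rho^*$ by at least a constant times $Hq^{-24}$. The error term is smaller by a factor $O(1/q)$. Choose the power defining $H$ so that $H^{2c}\ge q^{25}$. Then $N^{1/2-c}$ is negligible compared with this gap, taking $c<1/2$ without loss of generality. Approximations to the two optimal values decide Max-Cut. This proves (a).

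**Step 5 (Independent policies).** Keep only one decision round, with $\epsilon H^2$ option users, and the background users. Now take $\epsilon$ to be a small fixed constant. Then $T=3$ and $N=H^2$.

By (11), a centralized policy lowers $\mathrm{CVaR}_\alpha(Y/H)$ below $\mathrm{CVaR}_\alpha(Z)$ by
$$\frac{\epsilon h(s_0)}{1-\alpha}-O(\epsilon^2+H^{-1}).$$
Under an independent policy, $u_1$ is independent of the observed coins. The gain term in (11) is then at most $\epsilon\,g(-\nu,1)^++O(H^{-1})$. The function $g(-\nu,1)^+$ is Lipschitz and vanishes at $z$, so the gain after minimizing over $\nu$ is $O(\epsilon^2+H^{-1})$.

Taking $\epsilon$ small and then $H$ large proves (b). ∎

## CLAIMS

For independent, known, finite MDPs with per-user total costs in $[0,1]$, and a fixed confidence level, the following have been proved.

1. For each fixed $\varepsilon$, the optimal risk premium of the total cost can be attained in polynomial time within a factor $1+\varepsilon$ and an additive $C(\alpha,\varepsilon)\log2T$. The mean-CVaR problem admits a corresponding guarantee with error in both objective and constraint.
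2. A number of broadcasts independent of the population size, state spaces, and horizon suffices for this accuracy. Having no broadcasts can cost order $\sqrt N$.
3. Unless P = NP, no polynomial-time algorithm approximates the optimal CVaR within $N^{1/2-c}$ for any fixed $c>0$.

The constants are too large for direct use. Whether the term $\log2T$ is necessary, and whether a similar scheme exists under shocks common to all users, are left open.
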